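# The Five Rarest States Determine the Order of the Semidefinite Relaxation Gap in Quadratic Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayin and Başar have written Bayesian persuasion with quadratic costs and $n$ states as a completely positive program. They have proposed its semidefinite relaxation, which is exact for $n\le4$, as a benchmark for larger problems. We determine how inaccurate this benchmark can be under every prior. Let $n\ge5$ and let the prior probabilities be $0<p_1\le\dots\le p_n$. In the worst case over state vectors and quadratic costs, the relaxation overstates the sender's gain over null signaling by a factor that is, up to absolute constants,

$$\frac{1}{\max\{(p_3p_4)^{1/2},\ (p_2p_5)^{1/2},\ (p_1p_4p_5)^{1/3}\}}.$$

The factor is therefore unbounded over priors on five states, and it is $\Theta(n)$ for the uniform prior. For Tamura's second-moment relaxation, the corresponding factor is of order $(p_1p_2)^{-1/2}$. Finally, for uniform priors and unrestricted state dimension, no polynomial-time algorithm approximates the gain within $n^{1-\delta}$ for a fixed $\delta>0$ unless P = NP, or within $o(n/\log^2n)$ unless the exponential time hypothesis fails.

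## I. Introduction

A sender who can commit to a signaling rule will want to know what that ability is worth. In the Bayesian persuasion framework of Kamenica and Gentzkow [1], its worth is the *gain*: the amount by which the best rule lowers the sender's cost, compared with sending nothing. When the best rule is hard to compute, a convex relaxation can supply an upper bound on the gain. Such a bound is a useful benchmark only if some rule comes reasonably close to it.

In communication and control, the receiver often forms a mean-square estimate and the sender has a quadratic cost. In [2], Tamura has bounded this problem by a semidefinite program (SDP) that uses only the first two moments of the state and is exact for Gaussian priors. In [3], Sayin and Başar have shown that, for a prior on $n$ states, the problem is equivalent to a linear program over the completely positive cone. Enlarging that cone to the doubly nonnegative cone gives a stronger SDP, which is exact for $n\le4$ by a theorem of Maxfield and Minc [4]. It is also exact in their nine-state experiments, and they have suggested it as a benchmark for large state spaces. They give no guarantee on its accuracy for $n\ge5$, and they leave the hardness of the signaling problem open.

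The closest work on doubly nonnegative relaxations concerns exactness. In [5], the authors have proved exactness for problems with block-clique structure. For quadratic minimization over the simplex, [6] has studied which instances have an exact relaxation, [7] has proved exactness when the off-diagonal entries are ordered, and [8] has proved it with high probability for certain random instances. To our knowledge, the worst-case ratio of the relaxed gain to the true gain has not been determined for any prior on five or more states.

In this paper, we determine that ratio for *every* such prior, up to constants that depend neither on the prior nor on $n$. Only the five smallest probabilities matter. Suppose, for example, that $n$ is fixed, some states have probability $\varepsilon\to0$, and the other probabilities are bounded away from zero. With one or two rare states, the ratio stays bounded. With three, four, and at least five, it grows like $\varepsilon^{-1/3}$, $\varepsilon^{-1/2}$, and $\varepsilon^{-1}$, respectively. Thus exactness for four states does not extend to five states even as a constant-factor guarantee. We also show that, for uniform priors and under standard complexity assumptions, no polynomial-time method does substantially better than the SDP.

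Our examples are diagonal scalings of the Horn matrix [9], with the scaling fitted to the prior. The matching upper bound combines a quantitative use of the Maxfield–Minc theorem on the four rarest states with a theorem of Ball and Prodromou [10] on sections of the cube, which handles all the other states at once. The hardness proof amplifies the copositive formulation of the stability number due to Motzkin and Straus [11] and de Klerk and Pasechnik [12].

Section II defines the gap, and Section III presents the main results. Section IV treats Tamura's relaxation, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

*Notation.* A prime denotes transposition, $e_i$ is the $i$th standard basis vector, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1'$. We write $|v|$ for the Euclidean norm, $\|A\|_2$ for the spectral norm, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $t_+=\max\{t,0\}$. The completely positive cone $\mathcal{CP}^n$ consists of the matrices $BB'$ with $B$ entrywise nonnegative. It is closed, and it is dual to the cone of copositive matrices, i.e., symmetric $A$ with $v'Av\ge0$ for all $v\ge0$. The doubly nonnegative cone $\mathcal{DNN}^n$ consists of the positive semidefinite matrices with nonnegative entries. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

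## II. Problem Formulation

The state $\boldsymbol z$ takes the values $z_1,\dots,z_n\in\mathbb R^m$ with probabilities

$$0<p_1\le p_2\le\dots\le p_n .$$

The sender commits to a stochastic kernel from states to a finite signal set of his choice. The receiver observes the signal $\boldsymbol s$ and forms the estimate $\hat{\boldsymbol z}=\mathbb E\{\boldsymbol z\mid\boldsymbol s\}$. Up to a constant, any quadratic cost in $(\boldsymbol z,\hat{\boldsymbol z})$ equals $\mathbb E\{\hat{\boldsymbol z}'V\hat{\boldsymbol z}\}$ for a symmetric matrix $V$.

Put $Z=[z_1\ \cdots\ z_n]$ and $\bar V=Z'VZ$. By [3, Proposition 1 and Corollary 1], the optimal cost is the minimum of $\langle\bar V,\Xi\rangle$ over all $\Xi\in\mathcal{CP}^n$ with $\Xi\mathbf 1=p$. Null signaling costs $p'\bar Vp$. The true gain and the gain predicted by the SDP of [3] are therefore

$$
\begin{aligned}
G&=p'\bar Vp-\min\{\langle\bar V,\Xi\rangle:\ \Xi\in\mathcal{CP}^n,\ \Xi\mathbf 1=p\},\\
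G_D&=p'\bar Vp-\min\{\langle\bar V,\Xi\rangle:\ \Xi\in\mathcal{DNN}^n,\ \Xi\mathbf 1=p\},
\end{aligned}
$$

and $0\le G\le G_D$. We compare gains because a ratio of costs would change if a constant were added to the cost.

The *gap* $\Gamma_D(p)$ is the least number such that $G_D\le\Gamma_D(p)\,G$ for all dimensions $m$, all state vectors, and all $V$. For $n\ge2$ we have $\Gamma_D(p)\ge1$. Equality holds for $2\le n\le4$, because $\mathcal{CP}^n=\mathcal{DNN}^n$ in that range [4].

Every symmetric $\bar V$ arises from some instance, for example with $Z=I$. It also arises in each of the two applications in [3], where the state is a pair $z=(x,y)$.

*Example (Deception).* The cost $\mathbb E|\boldsymbol y-\hat{\boldsymbol x}|^2$ has $V=\begin{bmatrix}I&-I\\-I&O\end{bmatrix}$. The states $x_i=e_i$, $y_i=\frac12(I-\bar V)e_i$ give $Z'VZ=\bar V$. □

*Example (Privacy).* The cost $\mathbb E|\boldsymbol x-\hat{\boldsymbol x}|^2-\mathbb E|\boldsymbol y-\hat{\boldsymbol y}|^2$ has $V=\operatorname{diag}(-I,I)$. The states $x_i=\frac12(\bar V-I)e_i$, $y_i=\frac12(\bar V+I)e_i$ give $Z'VZ=\bar V$. □

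Hence the gap is unchanged if we allow only deception costs, or only privacy costs, in arbitrary dimension.

It is convenient to change variables. Let

$$P=\operatorname{diag}(p),\qquad b_i=1/p_i,\qquad K=P^{-1}\Xi P^{-1},\qquad A=P\bar VP .$$

Both cones are invariant under this scaling. The linear constraint becomes $Kp=\mathbf 1$, null signaling becomes $K=J$, and the gain of $K$ is $\langle A,J-K\rangle$.

## III. Main Result

For $n\ge5$, define

$$\Phi(p)=\min\left\{(b_3b_4)^{1/2},\ (b_2b_5)^{1/2},\ (b_1b_4b_5)^{1/3}\right\}.\tag{1}$$

Since $b_1\ge b_2\ge\cdots$, we have $1\le b_5\le\Phi(p)\le b_3$.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every $n\ge5$ and every prior with full support on $n$ states,*

$$\frac{\Phi(p)}{80}\ \le\ \Gamma_D(p)\ \le\ c_0\,\Phi(p).$$

We obtain the lower bound from an explicit instance for each prior. We then show that no other instance is worse by more than a constant factor. Finally, we ask whether a different algorithm could do better.

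### A. An Example for Every Prior

If $A$ is copositive, then no signaling rule has negative cost, so $G\le\langle A,J\rangle$. We therefore look for a copositive $A$ that is almost zero on $J$ and substantially negative on a feasible doubly nonnegative matrix. We take a diagonal scaling of the Horn matrix that places the prior close to one of its zeros. The three terms in (1) are the three limits that the constraint $Kp=\mathbf 1$ imposes on this scaling.

**Proposition 1.** *For every prior with full support on $n\ge5$ states, there are an instance in dimension $m=6$ and a number $a>0$ such that*

$$G\le a\qquad\text{and}\qquad G_D\ge\left(\frac{5\,\Phi(p)}{264}-\frac12\right)a .$$

*Proof.* See Appendix A. □

Thus $\Gamma_D+\frac12\ge5\Phi/264$. Since $\Gamma_D\ge1$, the left side is at most $\frac32\Gamma_D$. This gives $\Gamma_D\ge\Phi/80$.

### B. A Matching Guarantee

We repair a solution of the SDP by mixing it with null signaling. For a positive semidefinite matrix $K$, let

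$$\tau(K)=\inf\{t\ge0:\ K+tJ\in\mathcal{CP}^n\}.$$

**Proposition 2.** *Let $p$ have full support on $n\ge5$ states. If $K\in\mathcal{DNN}^n$ and $Kp=\mathbf 1$, then $\tau(K)\lesssim\Phi(p)$.*

*Proof.* See Appendix B. □

Let $K$ solve the SDP and put $t=\tau(K)$. Then $\tilde K=(K+tJ)/(1+t)$ is completely positive and satisfies $\tilde Kp=\mathbf 1$, so some signaling rule induces it. Moreover,

$$J-\tilde K=\frac{J-K}{1+t}.$$

Hence $G\ge G_D/(1+t)$, which completes the proof of Theorem 1.

### C. Limits on Polynomial-Time Methods

For the uniform prior, $\Phi(p)=n$. We show in Sections IV and V that in this case

$$1+n/11\le\Gamma_D(p)\le n.\tag{2}$$

One might hope that a stronger tractable relaxation would reduce this factor considerably. The next result rules that out under standard assumptions.

We say that an algorithm approximates the gain within $\varphi(n)$ if its output lies in $[G,\varphi(n)G]$. The exponential time hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$.

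**Proposition 3.** *Consider instances with the uniform prior on $n$ states and an integer matrix $\bar V$ as input.*

1. *For each fixed $\delta\in(0,1)$, it is NP-hard to approximate the gain within $n^{1-\delta}$.*
2. *Under ETH, no polynomial-time algorithm approximates the gain within a factor $\varphi(n)=o(n/\log^2n)$.*

*Proof.* See Appendix C. □

This answers the hardness question of [3] when the dimension of the state is unrestricted. By the examples in Section II, it applies to deception and to privacy separately.

## IV. Comparison with the Second-Moment Relaxation

Let $\mu=Zp$. The relaxation in [2] predicts the gain

$$G_T=\mu'V\mu-\min\{\langle V,S\rangle:\ \mu\mu'\preceq S\preceq ZPZ'\}.$$

Define its gap $\Gamma_T(p)$ in the same way as $\Gamma_D(p)$.

**Proposition 4.** *For every prior with full support on $n\ge3$ states, $\Gamma_D(p)\le\Gamma_T(p)$ and*

$$\frac{1}{4\sqrt{p_1p_2}}\ \le\ \Gamma_T(p)\ \le\ \min\left\{\frac1{p_1},\ \frac{2}{\sqrt{p_1p_2}}\right\}.$$

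*Proof.* See Appendix D. □

Theorem 1 and Proposition 4 together measure what the nonnegativity constraints of [3] add in the worst case. The improvement over [2] can be arbitrarily large when a few states are much rarer than all the others. It is only a constant factor when $p_5\lesssim p_1$.

## V. Illustrative Examples

Let $C$ be the adjacency matrix of the cycle $1,2,3,4,5,1$, and put

$$H=J-2C,\qquad R=\frac{5I+3C}{22}.$$

The Horn matrix $H$ is copositive [9]. The least eigenvalue of $C$ is $-(1+\sqrt5)/2>-5/3$, so $R$ is doubly nonnegative. Direct calculation gives

$$R\mathbf 1=\tfrac12\mathbf 1,\qquad\langle H,R\rangle=-\tfrac5{22},\qquad\mathbf 1'H\mathbf 1=5.\tag{3}$$

*Scenario I (equally likely states).* Let $p=\mathbf 1/n$ with $n\ge5$, and let $\bar V=\operatorname{diag}(H,O)$. Null signaling costs $5/n^2$ and no rule has negative cost, so $G\le5/n^2$. The matrix $\Xi=\frac1n\operatorname{diag}(2R,I)$ is feasible for the SDP and has cost $-5/(11n)$. Hence

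$$G_D\ge\frac5{n^2}+\frac5{11n},$$

which proves the lower bound in (2). The upper bound follows from Proposition 4.

*Scenario II (rare states).* Fix $n\ge5$ and $k<n$. Let $k$ states have probability $\varepsilon$ each, and let the other states share the remaining mass equally. Table I follows from Theorem 1 and Proposition 4.

**Table I.** Order of the gaps as $\varepsilon\to0$, with $k$ rare states.

| $k$ | $0$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|---|
| $\Gamma_T$ | $1$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $\Gamma_D$ | $1$ | $1$ | $1$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |

The columns $k=3$ and $k=4$ apply already to $n=5$. In these columns, the block of a feasible matrix on the rare states is always completely positive. The unbounded gap comes from the interaction between the rare states and the common ones.

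## VI. Concluding Remarks

We have determined, up to absolute constants, the worst-case gap of the doubly nonnegative relaxation for every finite prior. The gap depends on the five smallest probabilities, whereas that of the second-moment relaxation depends on the two smallest. For uniform priors both gaps are linear in $n$, and under ETH no polynomial-time approximation of the gain improves on this by more than a factor of order $\log^2n$.

These are worst-case statements over costs, so they are consistent with the good numerical performance reported in [3]. We have not optimized the constants. Open questions include the exact asymptotic constant in (2) and whether a factor $o(n)$ can be achieved in polynomial time.

## Appendix A: Proof of Proposition 1

Write $\Phi=\Phi(p)$ and set

$$\theta=\min\{1,b_4/\Phi\},\qquad\eta=b_5/\Phi,\qquad\lambda=\theta b_5=\theta\eta\Phi .$$

Place the states $3,5,4,2,1$, in that order, at positions $1,\dots,5$ of the cycle. In this appendix, vectors and matrices of order five are indexed by position and are extended by zeros to the other states. Define

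$$d=\big(\theta,\ 1+\theta,\ 1+\eta,\ \eta(1+\theta),\ \theta\eta\big)',\qquad D=\operatorname{diag}(d),$$

$$A=DHD,\qquad K_0=\lambda D^{-1}RD^{-1}.$$

The matrix $\bar V=P^{-1}AP^{-1}$ is supported on the first five states. To realize it in $\mathbb R^6$, take $z_i=e_i$ for $i\le5$ and $z_i=ie_6$ for $i>5$, and let $V$ be the leading $5\times5$ block of $\bar V$ bordered by zeros.

**Part i) The true gain.** We have $\mathbf 1'd=2(1+\theta)(1+\eta)$ and, with cyclic indices, $(Hd)_i=\mathbf 1'd-2(d_{i-1}+d_{i+1})$. Therefore

$$Hd=2(\eta,\ \theta\eta,\ 0,\ \theta,\ 1)'.$$

It follows that

$$A\mathbf 1\ge0,\qquad 0<a:=\langle A,J\rangle=d'Hd=4\theta\eta(2+\theta)\le12\theta\eta.\tag{4}$$

Since $A$ is copositive, $G\le a$.

**Part ii) A feasible point of the SDP.** We claim that, whenever $R_{ij}\ne0$, the number $\lambda/(d_id_j)$ is at most the reciprocal probability of each of the two states involved. The table lists all such pairs. Each inequality in it follows from (1) and $b_5\le\Phi\le b_3$.

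| Positions | States | Upper bound on $\lambda/(d_id_j)$ |
|---|---|---|
| $(1,1)$ | $3$ | $b_5/\theta=\max\{b_5,\ b_5\Phi/b_4\}\le b_3$ |
| $(1,2),(2,2),(2,3),(3,3)$ | among $3,4,5$ | $b_5$ |
| $(3,4)$ | $4,2$ | $\theta\Phi\le b_4$ |
| $(4,4),(4,5)$ | among $1,2$ | $\Phi^2/b_5\le b_2$ |
| $(5,5)$ | $1$ | $\Phi^2/(\theta b_5)=\max\{\Phi^2/b_5,\ \Phi^3/(b_4b_5)\}\le b_1$ |
| $(5,1)$ | $1,3$ | $\Phi/\theta=\max\{\Phi,\ \Phi^2/b_4\}\le b_3$ |

The rows of $R$ sum to $\frac12$, so all entries of $q:=K_0p$ lie in $[0,\frac12]$. Define the $n\times n$ matrix

$$K=(I-\mathbf 1p')K_0(I-p\mathbf 1')+J=K_0-q\mathbf 1'-\mathbf 1q'+(1+p'q)J .$$

The first expression shows that $K\succeq O$ and $Kp=\mathbf 1$. The second shows that $K$ has nonnegative entries. Thus $K$ is feasible for the SDP.

**Part iii) The relaxed gain.** By (3), (4), and $p'q\le\frac12$,

$$G_D\ge\langle A,J-K\rangle=\frac{5\lambda}{22}+2q'A\mathbf 1-(p'q)\,a\ \ge\ \frac{5\lambda}{22}-\frac a2 .$$

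Finally, $\lambda=\theta\eta\Phi\ge a\Phi/12$ by (4). ∎

## Appendix B: Proof of Proposition 2

We bound $\tau(K)$ by each of the three terms in (1). Since $\mathcal{CP}^n$ is a closed convex cone containing $J$, the function $\tau$ is subadditive and positively homogeneous, and $K+tJ\in\mathcal{CP}^n$ for every $t\ge\tau(K)$.

### Part i) Two general estimates

**Claim 1.** *For $g\in\mathbb R^n$, we have $\tau(gg')\le\max_{i,j}(-g_ig_j)_+$.*

*Proof.* If $g\ge0$ or $g\le0$, then $gg'$ is completely positive. Otherwise, let $a=\max_ig_i>0$ and $c=-\min_ig_i>0$. Then

$$gg'+acJ=\frac{a}{a+c}(g+c\mathbf 1)(g+c\mathbf 1)'+\frac{c}{a+c}(a\mathbf 1-g)(a\mathbf 1-g)',$$

and both vectors on the right are nonnegative. □

**Claim 2.** *For $L\succeq O$, we have $\tau(L)\le\|L\|_2$.*

*Proof.* We use the following result of Ball and Prodromou [10]. If $Q\succeq O$ has its range in a subspace $W\subseteq\mathbb R^n$, then some $g\in W\cap[-1,1]^n$ satisfies $g'Qg\ge\operatorname{tr}Q$.

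For completeness, we prove it by induction on $k=\dim W$, the case $k=0$ being trivial. Let $\lambda$ be the least eigenvalue of $Q$ on $W$, let $\Pi_W$ be the orthogonal projection onto $W$, and put $Q_0=Q-\lambda\Pi_W\succeq O$. The range of $Q_0$ is a proper subspace of $W$. By induction, the maximum of the convex function $g'Q_0g$ over the polytope $W\cap[-1,1]^n$ is at least $\operatorname{tr}Q_0$. This maximum is attained at a vertex, and a vertex has at least $k$ coordinates equal to $\pm1$. At that vertex, $g'Qg\ge\operatorname{tr}Q_0+\lambda k=\operatorname{tr}Q$.

Now let $A$ be copositive, with positive and negative spectral parts $A=A_+-A_-$. Apply the result to $Q=A_-$ and its range. We obtain $g\in[-1,1]^n$ with $g'Ag\le-\operatorname{tr}A_-$. Averaging the inequalities $(\mathbf 1\pm g)'A(\mathbf 1\pm g)\ge0$ gives $\langle A,J\rangle\ge\operatorname{tr}A_-$. Consequently,

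$$\langle A,\ L+\|L\|_2J\rangle\ge\|L\|_2\big(\langle A,J\rangle-\operatorname{tr}A_-\big)\ge0 .$$

By duality, $L+\|L\|_2J$ is completely positive. □

### Part ii) Gram vectors

Let $K\in\mathcal{DNN}^n$ satisfy $Kp=\mathbf 1$. Then

$$0\le K_{ij}\le\min\{b_i,b_j\},\qquad K\preceq\operatorname{diag}(b).\tag{5}$$

The first bound follows from $K_{ij}p_j\le1$ and symmetry. The second holds because $P-PKP$ has zero row sums and nonpositive off-diagonal entries, and is therefore positive semidefinite. From now on we use only (5) and $K\succeq O$.

Write $K_{ij}=v_i'v_j$ with $v_i\in\mathbb R^n$. For $M\succeq O$ and $u\in\mathbb R^n$, define

$$\tau[M]=\tau\big((v_i'Mv_j)_{i,j}\big),\qquad\nu(u)=\max_{i,j}\big(-(u'v_i)(u'v_j)\big)_+ .$$

Then $\tau(K)=\tau[I]$, the map $M\mapsto\tau[M]$ is subadditive, and Claim 1 gives

$$\tau\Big[\sum_uuu'\Big]\le\sum_u\nu(u).\tag{6}$$

Fix $\ell\in\{3,4\}$. Call $v_1,\dots,v_\ell$ the *rare* vectors and the others the *common* vectors. Apply Gram–Schmidt to the rare vectors, choosing at each step the one with the longest residual. After an orthogonal change of coordinates, this lists them as $f_1,\dots,f_\ell$ so that

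$$f_s\in\operatorname{span}(e_1,\dots,e_s),\qquad\sigma_s:=e_s'f_s\ge0,\qquad|e_s'f_i|\le\sigma_s,\qquad|f_i|\le\sigma_1,\tag{7}$$

and $\sigma_1\ge\dots\ge\sigma_\ell$. The first coordinates $\alpha_i:=e_1'f_i$ are nonnegative, and $\sigma_1\alpha_i=f_1'f_i$. Let $\Pi_s$ be the projection onto the first $s$ coordinates.

If a vector $w$ satisfies $|f_i'w|\le B$ for all $i\le s$, then its $s$th coordinate satisfies

$$\sigma_s|w_s|\le2^{s-1}B.\tag{8}$$

This follows by induction, since (7) gives $\sigma_s|w_s|\le B+\sum_{t<s}\sigma_t|w_t|$.

By (5), every common vector $w$ has $|w|^2\le b_{\ell+1}$ and satisfies (8) with $B=b_{\ell+1}$. No two rare vectors have opposite signs in coordinate $1$ or in coordinate $\ell$. Hence

$$\nu(e_1),\ \nu(e_\ell)\lesssim b_{\ell+1},\qquad\nu(e_s)\lesssim b_{\ell+1}+\sigma_s^2\quad(s\le\ell).\tag{9}$$

The matrix $(v_i'(I-\Pi_\ell)v_j)_{i,j}$ is supported on the common indices. There it is dominated in the semidefinite order by the corresponding block of $K$. So (5) and Claim 2 give

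$$\tau[I-\Pi_\ell]\le b_{\ell+1}.\tag{10}$$

**Claim 3.** *Let $f$ be a rare vector whose first two coordinates are $(\alpha,-\beta)$ with $\beta>0$. Then $\sigma_2\beta\le\alpha_2\alpha$, and in particular $\alpha,\alpha_2>0$. Suppose also that each Gram vector $w$ other than $f_1,f_2,f$ satisfies $|w|^2,\ |f_1'w|,\ |f_2'w|\le B$. Then*

$$\tau[\Pi_2]\lesssim\frac{B\sigma_1}{\max\{\alpha,\alpha_2,\sigma_2\}}.$$

*Proof.* The first assertion follows from $f_2'f\ge0$ and $\sigma_2\ge\beta>0$.

For the second, project all vectors onto the first two coordinates. The vectors $f_2$ and $f$ make an angle of at most $\pi/2$, and $f_1$ lies between them. Let $h$ be the longer of $f_2$ and $f$, and put $u_1=h/|h|$. We can choose a unit vector $u_2\perp u_1$ in the plane so that $f_1,f_2,f$ all have nonnegative coordinates in the basis $(u_1,u_2)$.

Let $g\in\{f_1,f_2,f\}$, and let $w$ be any of the other vectors. By (7) and (8), $|g'w|\le3B$ and $|h'w|\le3B$. Thus

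$$|(u_1'g)(u_1'w)|\le3B\sigma_1/|h|,\qquad(u_2'g)(u_2'w)=g'w-(u_1'g)(u_1'w).$$

A pair of the other vectors contributes at most $B$ to each $\nu(u_i)$. Since $\max\{\alpha,\alpha_2,\sigma_2\}\le|h|\le\sigma_1$, the claim follows from (6). □

### Part iii) The bound $(b_3b_4)^{1/2}$

Take $\ell=3$. By (9) and (10), $\tau(K)\lesssim b_4+\tau[\Pi_2]$. If the second coordinate of $f_3$ is nonnegative, then $\nu(e_2)\lesssim b_4$ and we are done.

Otherwise, apply Claim 3 with $f=f_3$ and $B=b_4$. Its first assertion, used with the basis $(e_1,e_2)$, and its second assertion give, respectively,

$$\tau[\Pi_2]\lesssim b_4+\alpha_2\alpha_3,\qquad\tau[\Pi_2]\lesssim\frac{b_4\sigma_1}{\max\{\alpha_2,\alpha_3\}}.$$

A minimum is at most a geometric mean, so

$$\tau[\Pi_2]\lesssim b_4+\big(b_4\min\{f_1'f_2,\ f_1'f_3\}\big)^{1/2}.$$

At least one of the pairs $(f_1,f_2)$ and $(f_1,f_3)$ contains $v_3$. By (5), the minimum is therefore at most $b_3$. Hence $\tau(K)\lesssim(b_3b_4)^{1/2}$.

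### Part iv) The other two bounds

Take $\ell=4$. By homogeneity, we may divide $K$ and $b$ by $b_5$ and assume that $b_5=1$. Let $T$ be either of the numbers

$$T_2=b_2^{1/2},\qquad T_3=(b_1b_4)^{1/3}.$$

Both are at least $1$. By (9) and (10), it suffices to prove that $\tau[\Pi_3]\lesssim T$.

Throughout this part, $w$ denotes a common vector, so that

$$|w|\le1,\qquad\sigma_s|w_s|\lesssim1\quad(s\le4).\tag{11}$$

We also have

$$\sigma_1^2\le b_1,\qquad f_i'f_j\le b_2\quad\text{for }(i,j)\ne(1,1).\tag{12}$$

Indeed, if $i\ne j$, then one of $f_i,f_j$ belongs to a state other than state $1$, and (5) applies. If $i=j\ge2$, then the same is true of one of $f_1,f_i$, and $|f_i|\le|f_1|$.

Let $r$ be the number of indices $s\in\{1,2,3\}$ with $\sigma_s^2>T$. By (9), $\nu(e_1)\lesssim1$ and $\nu(e_s)\lesssim T$ for $r<s\le3$. This settles the case $r\le1$. Assume from now on that $r\in\{2,3\}$.

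**Case 1: the vectors $\Pi_rf_1,\dots,\Pi_rf_4$ have pairwise nonnegative inner products.** It suffices to show that $\tau[\Pi_r]\lesssim T$.

Let $F$ be the $4\times r$ matrix whose rows are the first $r$ coordinates of the $f_i$. It has rank $r$. By [4], $FF'=YY'$ for some entrywise nonnegative $Y$. The columns of $Y$ lie in the range of $F$, so $Y=FU$ for some $U$, and then $UU'=I$. The columns of $U$ thus give a finite family $\mathcal U$ in the range of $\Pi_r$ such that

$$\sum_{u\in\mathcal U}uu'=\Pi_r,\qquad\sum_{u\in\mathcal U}|u|^2\le3,\qquad u'f_i\ge0 .$$

By (11) and the definition of $r$, we also have $|u'w|\lesssim|u|/\sqrt T$.

*Suppose that $T=T_3$.* Then (6) gives $\tau[\Pi_r]\lesssim1+\sigma_1/\sqrt T$. This is $\lesssim T$, because $\sigma_1^2\le b_1\le T^3$.

*Suppose that $T=T_2$.* Put $h=f_2+f_3+f_4$. Let $\mathcal U_+$ consist of those $u\in\mathcal U$ with $u'h>\sqrt T|u|$. Each such $u$ satisfies $|u'w|\lesssim u'h/T$. For $i=1,\dots,4$, we obtain

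$$\sum_{u\in\mathcal U_+}(u'f_i)\max_w|u'w|\ \lesssim\ \frac1T\sum_{u\in\mathcal U}(u'f_i)(u'h)=\frac{f_i'\Pi_rh}{T}\le\frac{3b_2}{T}=3T.\tag{13}$$

The last inequality follows from (12), using $\Pi_rf_1=f_1$ when $i=1$ and Cauchy–Schwarz when $i\ge2$. Hence $\sum_{u\in\mathcal U_+}\nu(u)\lesssim T$.

It remains to bound $\tau[M]$, where $M=\sum_{u\in\mathcal U\setminus\mathcal U_+}uu'$. This is $\tau$ of the Gram matrix of the vectors $\tilde v_i=M^{1/2}v_i$, which span at most three dimensions. They have the following properties.

- For $j\ge2$, $|\tilde f_j|^2\le3T$, because $0\le u'f_j\le u'h\le\sqrt T|u|$ outside $\mathcal U_+$. Also, $|\tilde w|\le1$.
- For every $j$, $\tilde f_1'\tilde f_j\ge0$.
- For every common $w$, $|\tilde f_1'\tilde w|\lesssim T$, by (13) and $|f_1'\Pi_rw|=|f_1'w|\le1$.

Choose an orthonormal basis of their span whose first vector points along $\tilde f_1$; any basis will do if $\tilde f_1=0$. In each coordinate, a product that does not involve $\tilde f_1$ has absolute value at most $3T$. A product of $\tilde f_1$ with another vector equals their inner product in the first coordinate and vanishes in the others. Claim 1, applied to each coordinate, gives $\tau[M]\lesssim T$. This completes Case 1.

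**Case 2: two of the vectors $\Pi_rf_i$ have a negative inner product.** By (7), this forces $r=2$, and the two vectors are $f_3$ and $f_4$. In particular, $\nu(e_3)\lesssim T$.

Only the first three coordinates matter for $\tau[\Pi_3]$, so we discard the rest. The second coordinates of $f_3$ and $f_4$ have opposite signs. Rename these two vectors

$$f_-=(\alpha,-\beta,\gamma)',\qquad f_+=(\alpha_+,\beta_+,\gamma_+)',\qquad\beta,\beta_+>0 .$$

Since $f_3'f_4\ge0$, we have

$$\gamma\gamma_+\ge\beta\beta_+-\alpha\alpha_+>0.\tag{14}$$

One of $\gamma,\gamma_+$ equals $\sigma_3$, so both are positive. By Claim 3, $\sigma_2\beta\le\alpha_2\alpha$ and $\alpha>0$. We bound $\tau[\Pi_3]$ through three decompositions and then take the best.

*First decomposition.* The coordinate basis gives

$$\tau[\Pi_3]\lesssim T+\sigma_2\beta.\tag{15}$$

*Second decomposition.* Suppose that $f_+$ belongs to state $4$. By (5), Claim 3 applies with $f=f_-$ and $B=b_4$. Adding $\nu(e_3)$ gives

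$$\tau[\Pi_3]\lesssim T+b_4\sigma_1/\sigma_2.\tag{16}$$

*Third decomposition.* We show that, whichever state $f_+$ belongs to,

$$\tau[\Pi_3]\lesssim T+\sigma_1,\qquad\tau[\Pi_3]\lesssim T+\frac{\sigma_1}{\max\{\alpha,\beta\}}+\min\Big\{\sigma_2,\frac{\sigma_2}{\beta}\Big\}.\tag{17}$$

By (14), there is $t\in(0,1]$ with $t^2\gamma\gamma_+=\beta\beta_+-\alpha\alpha_+$. Write

$$\Pi_3=\operatorname{diag}(1,1,t^2)+(1-t^2)e_3e_3' .$$

The second term contributes $\lesssim T$. To treat the first, multiply the third coordinate of every vector by $t$. Multiply $\sigma_3,\gamma,\gamma_+$ by $t$ as well, and keep the same names. The inequalities in (7) and (11) still hold, we have $0<\gamma\le\sigma_3\le\sigma_2$, and now $f_-'f_+=0$.

Put $\rho=(\beta^2+\gamma^2)^{1/2}$. The following vectors form an orthonormal basis:

$$u_1=\frac{f_-}{|f_-|},\qquad u_2=\frac{(\rho^2,\alpha\beta,-\alpha\gamma)'}{\rho|f_-|}=\frac{|f_-|^2e_1-\alpha f_-}{\rho|f_-|},\qquad u_3=\frac{(0,\gamma,\beta)'}{\rho}.$$

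All four rare vectors have nonnegative coordinates in this basis. This is immediate for $f_-$. For $f_1=(\sigma_1,0,0)'$ and $f_2=(\alpha_2,\sigma_2,0)'$, it follows by inspection and from $f_-'f_2\ge0$. For $f_+$, it follows from $f_-'f_+=0$, the second expression for $u_2$, and $\beta_+,\gamma_+>0$.

A pair of common vectors contributes at most $1$ to each $\nu(u_i)$. It remains to consider a rare vector $f$ and a common vector $w$. The trivial estimate $|(u_i'f)(u_i'w)|\le\sigma_1$ proves the first bound in (17).

For the second bound, (7) and (11) give $|f'w|\lesssim1$ for every rare $f$, including $f_-$. Hence

$$|(u_1'f)(u_1'w)|\lesssim\frac{\sigma_1}{|f_-|}\le\frac{\sigma_1}{\max\{\alpha,\beta\}}.$$

Next, $|u_3'f|\le(\sigma_2\gamma+\sigma_3\beta)/\rho\le2\sigma_2$ and $|u_3'w|\le1$, so $|(u_3'f)(u_3'w)|\le2\sigma_2$. Using (11) and $\gamma\le\sigma_3\le\sigma_2$, we also obtain

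$$|(u_3'f)(u_3'w)|\lesssim\frac{(\sigma_2\gamma+\sigma_3\beta)(\gamma/\sigma_2+\beta/\sigma_3)}{\rho^2}\le2+\frac{\sigma_2\beta}{\rho^2}\le2+\frac{\sigma_2}{\beta}.$$

Finally, $(u_2'f)(u_2'w)$ equals $f'w$ minus the products for $u_1$ and $u_3$. This proves (17). We now return to the unscaled vectors; none of the quantities on the right sides of (15)–(17) was changed by the scaling.

*Conclusion for $T=T_2$.* By (12), $\sigma_2\le T$. Thus (15) and (17) give

$$\tau[\Pi_3]\lesssim T+\min\{\alpha_2\alpha,\ \sigma_1/\alpha\}\le T+(\sigma_1\alpha_2)^{1/2}\le2T,$$

because $\sigma_1\alpha_2=f_1'f_2\le b_2$.

*Conclusion for $T=T_3$.* Suppose first that $f_+$ belongs to state $4$. Since $\sigma_2\le\sigma_1$, the bounds (15), (16), and (17) give

$$\tau[\Pi_3]\lesssim T+\min\Big\{\sigma_2\beta,\ \frac{b_4\sigma_1}{\sigma_2},\ \frac{\sigma_1}{\beta}\Big\}\le T+(b_4\sigma_1^2)^{1/3}\le2T .$$

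Otherwise, the vector of state $4$ is $f_1$, $f_2$, or $f_-$. In the first two cases, $\sigma_2\beta\le\sigma_2^2\le b_4$. In the third, (8) gives $\sigma_2\beta\le2b_4$. Hence (15) and the first bound in (17) give

$$\tau[\Pi_3]\lesssim T+\min\{b_4,\sigma_1\}\le T+(b_4\sigma_1^2)^{1/3}\le2T .$$

This completes Case 2. Undoing the normalization gives $\tau(K)\lesssim(b_2b_5)^{1/2}$ and $\tau(K)\lesssim(b_1b_4b_5)^{1/3}$. Together with Part iii), this proves the proposition. ∎

## Appendix C: Proof of Proposition 3

Consider a graph with $N$ vertices and at most $N$ edges, and an integer $\kappa$ with $1\le\kappa<N$. Deciding whether the graph has an independent set of size $\kappa+1$ is NP-hard. Under ETH, there is $\delta_0>0$ such that it cannot be decided in time $O(2^{\delta_0N})$ [13]. The usual form of this statement measures size by the number of vertices plus edges, and adding isolated vertices gives the form used here.

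Let $E$ be the adjacency matrix and put $M=\kappa(I+E)-J$. For $n\ge14N^2$, take the uniform prior on $n$ states and $\bar V=\operatorname{diag}(M,O)$. Every zero–one vector $\chi\in\mathbb R^N$ satisfies

$$-N^2\le\chi'M\chi\le3N^2 .$$

In particular, the cost of null signaling lies in $[-N^2/n^2,\ 3N^2/n^2]$.

Suppose that there is no independent set of size $\kappa+1$. By the Motzkin–Straus theorem [11], the minimum of $v'(I+E)v$ over the unit simplex is the reciprocal of the stability number. Hence $M$ is copositive, and $G\le3N^2/n^2$.

Suppose instead that $\mathcal I$ is an independent set of size $\kappa+1$. Let the sender reveal only whether the state lies in $\mathcal I$. The signal "yes" contributes

$$\frac{\kappa|\mathcal I|-|\mathcal I|^2}{n|\mathcal I|}=-\frac1n$$

to the expected cost. The signal "no" contributes at most $3N^2/(n(n-N))\le6N^2/n^2$. Therefore

$$G\ge\frac1n-\frac{7N^2}{n^2}\ge\frac1{2n}.$$

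An approximation within $\varphi(n)<n/(6N^2)$ thus distinguishes the two cases.

For the first assertion, take $n=(14N^2)^{\lceil1/\delta\rceil}$. This is polynomial in $N$, and $n^{1-\delta}<n/(6N^2)$.

For the second, fix $\delta>0$ and take $n=\lceil2^{\delta N}\rceil$. If $\varphi(n)=o(n/\log^2n)$, then $n\ge14N^2$ and $\varphi(n)<n/(6N^2)$ for all large $N$. A polynomial-time approximation would then decide the graph problem in time $2^{O(\delta N)}$, with an implied constant independent of $\delta$. For small $\delta$, this contradicts ETH. ∎

## Appendix D: Proof of Proposition 4

Let $\Sigma=P-pp'$ and $F=Z\Sigma^{1/2}$. The constraint in $G_T$ reads $O\preceq S-\mu\mu'\preceq FF'$. It holds exactly when $S-\mu\mu'=FYF'$ for some $Y$ with $O\preceq Y\preceq I$. Therefore

$$G_T=\max\{-\langle\bar V,X\rangle:\ O\preceq X\preceq\Sigma\}.\tag{18}$$

If $\Xi$ is feasible for $G_D$, then $X=\Xi-pp'=(I-p\mathbf 1')\Xi(I-\mathbf 1p')$ is positive semidefinite. Also, $X\preceq\Sigma$, since $\Xi\preceq P$ as in (5). Hence $G_D\le G_T$.

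**Part i) Upper bounds.** Let $X$ attain (18), and put $L=P^{-1}XP^{-1}$. Then $O\preceq L\preceq\operatorname{diag}(b)$. Moreover, $Lp=0$, because $\Sigma\mathbf 1=0$. If $t>0$ and $t\ge\tau(L)$, then $J+L/t$ is feasible for the completely positive program and has gain $G_T/t$. It is thus enough to bound $\tau(L)$.

Claim 2 gives $\tau(L)\le b_1$. For the other bound, write $L$ as the Gram matrix of $v_1,\dots,v_n$, where $|v_i|^2\le b_i$. Split each vector into its component along a line containing $v_1$ and its orthogonal component. By Claim 1, the first components contribute at most $\sqrt{b_1b_2}$. The Gram matrix of the second components is supported on the indices $2,\dots,n$ and has norm at most $b_2$, so by Claim 2 it contributes at most $b_2$. Hence $\tau(L)\le2\sqrt{b_1b_2}$.

**Part ii) Lower bound.** Take the copositive matrix $\bar V=\frac12(e_1e_2'+e_2e_1')$, for which $G\le p_1p_2$. Put $a_i=\Sigma^{1/2}e_i$. Since $n\ge3$, we have $p_1,p_2\le\frac12$. Thus $|a_i|^2=p_i(1-p_i)\ge p_i/2$ for $i=1,2$. Also, $a_1'a_2=-p_1p_2<0$.

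Let $u$ be the unit vector along $a_1/|a_1|-a_2/|a_2|$. The matrix $X=\Sigma^{1/2}uu'\Sigma^{1/2}$ is feasible in (18), and so

$$G_T\ge-(u'a_1)(u'a_2)=\frac{|a_1||a_2|-a_1'a_2}{2}\ge\frac{\sqrt{p_1p_2}}4 .$$

Comparing this with $G\le p_1p_2$ gives the lower bound. ∎
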